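\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}

\title{Sharpness-Aware Minimization and Overfitting:\\ A Short Proof from a Planar Wedge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sharpness-Aware Minimization (SAM) was designed to improve generalization, yet it can overfit on problems where gradient descent does not. \citet{svk} proved this in smooth, realizable stochastic convex optimization: after $T$ steps with step size $\eta$ and perturbation radius $r$, the population risk of SAM can be $\Omega(\eta^2r^2T)$. Their proof steers the algorithm through $T$ orthogonal directions, using a chain of inductively chosen couplings.
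We give a short proof of the full theorem that needs no chain. After one step, SAM is confined to a plane, where it alternates between the two walls of a narrow wedge, and every iterate has a closed form. The dimension no longer depends on $T$. A small change to the wedge improves the bound to $\Omega(\eta r^2T)$ for $1/T\le\eta\le1$, which matches the corresponding term of the known upper bound. Finally, we give a short joint proof of the two companion lower bounds, for sharpness-aware empirical risk minimization and sharpness-aware gradient descent.
\end{abstract}

\section{Introduction}

When many models fit the training data, the optimizer decides which one is returned. A popular principle is to prefer \emph{flat} solutions, whose training loss stays small when the parameters are perturbed. The SAM algorithm of \citet{foret} follows this principle: it moves a distance $r$ uphill, evaluates the gradient there, and uses that gradient for its descent step.

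\citet{svk} showed that the principle can fail in Stochastic Convex Optimization (SCO), even for smooth and realizable losses. They prove population risk lower bounds for SAM and for two idealized methods, SA-ERM and SA-GD. The bounds for the idealized methods rest on an unfavorable choice among tied minimizers or maximizers. SAM offers no such choice, so the loss alone has to drive it to a bad solution. The lower bound for SAM (their Theorem~7) has by far the longest proof, and it is the result we treat as the main theorem.

The task is to turn $T$ steps of length about $\eta r$ into a displacement of order $\eta r\sqrt T$ that the sample does not penalize. The original proof takes each step along a new coordinate, and must arrange for each step to trigger the next. It uses $T-1$ coupling constants, each chosen by a limiting argument once its predecessors are fixed. The trajectory is then tracked by a six-part lemma for the first step and a four-part inductive invariant for the others.

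We observe that the steps need not be orthogonal. It is enough to go back and forth between \emph{two} walls that meet at an angle of about $1/\sqrt T$. Each round trip advances by $\eta r/\sqrt T$, so $T/2$ round trips give the required displacement. If the walls are Huber functions, then every gradient used for descent lies in their linear part. All round trips are then identical, and the analysis reduces to computing three updates: the first one, one from the left wall, and one from the right wall.

\subsection{Summary of contributions}

Below, $n$ is the sample size.
\begin{enumerate}[label=(\roman*)]
\item We reprove the $\Omega(\eta^2r^2T)$ lower bound for SAM, on its whole range of parameters and for all suffix averages (Theorem~\ref{thm:sam}). The complete proof is Appendix~\ref{app:sam}, and it relies on no earlier result. It uses $2^{n+1}+1$ dimensions in place of $2^nT$.

\item For $1/T\le\eta\le1$, we strengthen the bound to $\Omega(\eta r^2T)$ (Theorem~\ref{thm:tight}). For SAM on realizable losses, this removes the factor of $\eta$ that separates the lower and upper bounds of \citet{svk}.

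\item To cover all three of their population lower bounds, we derive those for SA-ERM and SA-GD from one instance (Theorems~\ref{thm:erm} and~\ref{thm:sagd}). This instance is theirs. Our contribution here is only a shorter verification.
\end{enumerate}

\subsection{Related work}

\paragraph{Generalization of SAM.}
The closest work is \citet{svk}, and we know of no other proof of their lower bound for SAM. We keep three of its ideas: conditioning on exactly one index being absent from the sample, singling out this index in the first step through a data-dependent linear form, and using normalization to turn a tiny gradient into a full step. We replace their chain by a wedge, and we make the first ascent direction independent of the sample, so that the first step is immediate to compute. Upper bounds in other settings include those of \citet{tan} for strongly convex losses and \citet{sunlin} for shallow networks.

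\paragraph{Dynamics of SAM.}
The picture of SAM bouncing across a ravine while drifting toward its wider part is due to \citet{bartlett}; see also \citet{wen}, and \citet{dai} for the role of normalization. That a fixed radius can keep SAM from settling is shown by \citet{siyun} and \citet{adly}. Our wedge is an exactly solvable convex example of this behavior, placed so that the drift increases the population risk. Slow zigzagging between nearly opposite constraints is also classical for the relaxation method for linear inequalities \citep{agmon,motzkin,goffin}. The wall function is a one-sided version of the loss of \citet{huber}.

\paragraph{Generalization in SCO.}
Hiding an unpenalized coordinate among $2^n$ candidates is an idea of \citet{shalev}. Lower bounds for empirical risk minimization in dimension linear in $n$ were obtained by \citet{feldman} and, with a unique empirical minimizer, by \citet{burla}.

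\section{Problem setup}

Let $W$ be the Euclidean unit ball of $\R^d$, and let $\mathcal D$ be a distribution on a set $\mathcal Z$. A \emph{loss} is a function $f:\R^d\times\mathcal Z\to[0,\infty)$ that is convex in its first argument. It is $\beta$-smooth if each $\nabla f(\cdot,z)$ is $\beta$-Lipschitz on $\R^d$, and it is $L$-Lipschitz if $\|\nabla f(w,z)\|\le L$ on $W$. For a sample $S$ of $n$ independent draws from $\mathcal D$, the population, empirical and sharpness-aware empirical risks are
\[
F(w)=\mathbb E_{z\sim\mathcal D}f(w,z),\qquad
F_S(w)=\frac1n\sum_{z\in S}f(w,z),\qquad
F_S^r(w)=\max_{\|v\|\le r}F_S(w+v).
\]

\begin{definition}[$\rho$-flatness]
A point is a \emph{$\rho$-flat minimum} of a non-negative function if the function vanishes on the closed ball of radius $\rho$ around it. A loss is \emph{$\rho$-flat} if some $w^\star\in W$ is a $\rho$-flat minimum of $f(\cdot,z)$ for all $z$, and \emph{realizable} if it is $0$-flat. In either case $F(w^\star)=0$.
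\end{definition}

We consider the same three methods as \citet{svk}.
\begin{itemize}[leftmargin=*]
\item \textbf{\emph{Sharpness-Aware Minimization (SAM)}} iterates
\[
w_{t+1}=w_t-\eta\nabla F_S\!\left(w_t+r\frac{\nabla F_S(w_t)}{\|\nabla F_S(w_t)\|}\right).
\]
We call the point in parentheses the \emph{ascent point}.
\item \textbf{\emph{Sharpness-Aware Empirical Risk Minimization (SA-ERM)}} returns a minimizer of $F_S^r$ over $W$.
\item \textbf{\emph{Sharpness-Aware Gradient Descent (SA-GD)}} iterates $w_{t+1}=w_t-\eta\nabla F_S(w_t+v_t)$, where $v_t$ maximizes $F_S(w_t+v)$ over $\|v\|\le r$.
\end{itemize}
As in the original lower bounds, the iterative methods start at $w_1=0$. All our iterates stay in $W$, so projecting them onto $W$ would change nothing.

\paragraph{Notations.}
We write $[u]_+=\max\{u,0\}$ and $[m]=\{1,\dots,m\}$, and $\mathbf 1$ is the all-ones vector. For $\tau\in[T]$, the suffix average is $\widehat w_\tau=\frac1{T-\tau+1}\sum_{t=\tau}^Tw_t$.

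\section{SAM: Overfitting in a planar wedge}\label{sec:sam}

Our main result is a new proof of the following lower bound.

\begin{theorem}\label{thm:sam}
Let $n\ge1$, $T\ge6$ and $d\ge2^{n+1}+1$, and let $\eta,r>0$ satisfy $\eta r\le1/(2\sqrt T)$. There are a distribution $\mathcal D$ and a convex, $4$-smooth, $5$-Lipschitz, realizable loss with the following property. With probability at least $1/e$ over $S$, the SAM iterates $w_1,\dots,w_T$ are well defined, lie in $W$, and satisfy
\[
F(\widehat w_\tau)-F(w^\star)\ge\frac{\eta^2r^2T}{576}\qquad\text{for all }\tau\in[T].
\]
\end{theorem}

This implies Theorem~7 of \citet{svk}, which has the same condition on $\eta r$ and asks for $n,T\ge6$, dimension $2^nT$, smoothness and Lipschitz constants $6$, and probability $1/3$. We describe the construction here and verify it in Appendix~\ref{app:sam}.

\begin{proof}[Proof sketch]
Put $h=\eta r$, $\theta=1/\sqrt T$ and $N=2^n$. Define the one-sided Huber function $\phi$ and the wedge $g$ by
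\begin{equation}\label{eq:wedge}
\phi(u)=\int_0^u\min\{[\xi]_+,r\}\,d\xi,\qquad
g(p,q)=\phi(-p)+\phi\big(p-\theta q-\tfrac h4\big).
\end{equation}
Thus $g$ vanishes exactly where $0\le p\le h/4+\theta q$. From just outside the left wall, SAM on $g$ jumps by $(h,0)$ and lands beyond the right wall. From there it jumps by $(-h,\theta h)$. The pair of jumps restores $p$ and raises $q$ by $\theta h$, and the wedge is narrow enough for this to continue for $T$ steps.

Now take $N$ copies of the wedge. Write $w=(s,x,y)\in\R\times\R^N\times\R^N$, ignoring any further coordinates, and call $(x_i,y_i)$ the $i$th \emph{block}. Let $z$ be uniform on $\{0,1\}^N$, and set
\begin{equation}\label{eq:loss}
f(w,z)=\phi(s+h)+\phi\big(s+\langle b_z,x\rangle\big)+\sum_{i=1}^N\Big(g(x_i,y_i)+\tfrac12z_iy_i^2\Big),
\end{equation}
where
\[
b_z=\varepsilon\big(\tfrac1n\mathbf 1-z\big),\qquad \varepsilon=\frac{h}{(1+r)\sqrt N}.
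\]
The first two terms act only in the first step. They move block $i$ outside its wedge exactly when $z_i=0$ throughout the sample. With constant probability there is one such block $I$. It then zigzags until $y_I$ is of order $h\sqrt T$, which costs $y_I^2/4$ in population risk.
\end{proof}

This loss of accuracy is caused by the ascent step. Gradient descent on \eqref{eq:loss} only decreases $s$ and leaves $x=y=0$, so its population risk never exceeds $\phi(h)\le\eta^2r^2/2$.

For small step sizes, a wider wedge gives a stronger bound.

\begin{theorem}\label{thm:tight}
Let $n,T,d$ be as in Theorem~\ref{thm:sam}, and suppose that $1/T\le\eta\le1$, $r>0$ and $\eta r^2T\le1/4$. Then the conclusion of Theorem~\ref{thm:sam} holds with the lower bound $\eta r^2T/2304$.
\end{theorem}

The proof is in Appendix~\ref{app:tight}. For comparison, with constant $\beta$, $\rho=0$ and $\eta\le1/(4\beta)$, Theorem~8 of \citet{svk} states that
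\[
\mathbb E F(\widehat w_1)=O\!\left(\frac{\|w_1-w^\star\|^2}{\eta T}+\eta r^2T+\frac{\eta T}{n^2}+\Big(1+\frac{\eta^2T^2}{n^2}\Big)r^2\right).
\]
Our instance has $\|w_1-w^\star\|=\eta r$. When $\eta\ge1/T$ and $n\ge\max\{T,1/r\}$, this upper bound is therefore $O(\eta r^2T)$, and Theorem~\ref{thm:tight} matches it.

\section{SA-ERM and SA-GD: Flat minima from distance functions}\label{sec:flat}

We next turn to the two idealized methods. The following statements are Theorems~1 and~3 of \citet{svk}, with explicit constants.

\begin{theorem}\label{thm:erm}
Let $n\ge1$, $0\le\rho\le\frac12$ and $d=2^n+1$. There are a distribution and a convex, $1$-smooth, $1$-Lipschitz, $\rho$-flat loss for which, with probability at least $\frac12$, the risk $F_S$ has two minimizers $w^{(1)},w^{(2)}\in W$ such that:
\begin{enumerate}[label=(\roman*)]
\item $w^{(1)}$ minimizes $F_S^r$ for every $r\ge0$, and is an $r$-flat minimum of $F_S$ when $r\le\rho$;
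\item $F_S^\delta(w^{(2)})\ge F_S(w^{(2)})+\delta^2/2$ for every $\delta>0$;
\item $F(w^{(1)})-F(w^\star)\ge1/16$ and $F(w^{(2)})=F(w^\star)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:sagd}
Let $n,T\ge1$, $\eta>0$ and $d=2^nT$. Suppose that $0\le\rho<r\big(1-\frac3{3+\eta\sqrt T}\big)$ and $\eta(r-\rho)\le1/\sqrt T$. There are a distribution and a convex, $1$-smooth, $1$-Lipschitz, $\rho$-flat loss for which, with probability at least $\frac12$, SA-GD with a suitable choice of the maximizers $v_t$ satisfies
\[
F(\widehat w_\tau)-F(w^\star)\ge10^{-4}\,\eta^2(r-\rho)^2T\qquad\text{for all }\tau\in[T].
\]
\end{theorem}

The original proof also chooses the maximizers, through its gradient oracle. Both theorems are proved in Appendix~\ref{app:flat}.

\begin{proof}[Proof sketch]
The original loss for SA-GD is half the squared distance to the $\rho$-neighborhood of a random orthant. Written in this way, its regularity needs no calculation. Every point common to all the sampled orthants minimizes $F_S^r$, and a fresh orthant is far from some of these points with probability $\frac12$. SA-ERM may return such a point, and SA-GD may walk to one, a coordinate at a time.
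\end{proof}

\section{Discussion and Limitations}

The lower bound for SAM has two separate ingredients. A single step detects a direction that the sample does not penalize, and the ordinary bounce-and-drift behavior of SAM then carries the iterate along it. High dimension is used only for the first ingredient.

\paragraph{Limitations.}
Like the original instances, ours are worst-case constructions. The losses for SAM depend on $n$, $T$, $\eta$ and $r$, and the dimension is still exponential in $n$. We do not reprove the optimization results or the stability upper bounds of \citet{svk}, and our proofs do not use them.

\paragraph{Open questions and future work.}
Since the drift takes place in a plane, it is natural to ask whether the packing of \citet{feldman} can bring the dimension down to $O(n)$. Our argument also leaves open the question, raised by \citet{svk}, of a lower bound for SAM on losses with a large flatness radius.

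\appendix

\section{Proofs for Section~\ref{sec:sam}}

\subsection{Proof of Theorem~\ref{thm:sam}}\label{app:sam}

We use the loss \eqref{eq:loss}. The hypotheses give $h^2\le1/24$. The entries of $\frac1n\mathbf 1-z$ lie in $[-1,1]$, so
\begin{equation}\label{eq:b}
\|b_z\|\le\frac h{1+r}\le\frac14 .
\end{equation}
Call a term $\phi(u)$ \emph{active} if $u>0$. An inactive term has $\phi(u)=\phi'(u)=0$. An active term has $\phi'(u)>0$, and $\phi'(u)=r$ as soon as $u\ge r$. We first solve the dynamics in the plane.

\begin{lemma}\label{lem:wedge}
Let $0<a\le h/4$, and run SAM on $g$ from $(-a,0)$. After $j\le T$ steps, $p\in\{-a,h-a\}$ and $q=\theta h\lfloor j/2\rfloor$.
\end{lemma}

\begin{proof}
We show that whenever $0\le\theta q<h/2$, two consecutive steps are
\[
(-a,q)\ \longmapsto\ (h-a,q)\ \longmapsto\ (-a,q+\theta h).
\]
This suffices, because $q=k\theta h$ gives $\theta q=kh/T<h/2$ for $k<T/2$.

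At $(-a,q)$ only the first term of $g$ is active, so the ascent point is $(-a-r,q)$. There the first argument exceeds $r$ and the second is negative. The gradient is $(-r,0)$, and the step is $(h,0)$.

At $(h-a,q)$ only the second term is active, with argument $3h/4-a-\theta q>0$. The ascent direction is therefore along $(1,-\theta)$. The ascent lowers the first argument and raises the second by $r\sqrt{1+\theta^2}\ge r$. The gradient at the ascent point is $r(1,-\theta)$, and the step is $(-h,\theta h)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sam}]
\emph{Properties of the loss.}
Every term of \eqref{eq:loss} is non-negative and convex, and vanishes at $w^\star=(-h,0,0)\in W$. The loss is continuously differentiable and piecewise quadratic. Since $0\le\phi''\le1$, on each piece its second derivative in a direction $(s,x,y)$ is at most
\begin{align}
&s^2+(s+\langle b_z,x\rangle)^2+\|x\|^2+\|x-\theta y\|^2+\|y\|^2\notag\\
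&\qquad\le3s^2+\big(3+\tfrac18\big)\|x\|^2+3\|y\|^2,\label{eq:hess}
\end{align}
by \eqref{eq:b} and $\theta\le1$. So the loss is $4$-smooth. As $\|w^\star\|\le1/4$ and $\nabla f(w^\star,z)=0$, we get $\|\nabla f(w,z)\|\le4\|w-w^\star\|\le5$ on $W$.

\medskip\noindent\emph{The sample.}
Let $\bar z$ and $\bar b$ be the averages of $z$ and $b_z$ over $S$. The $N$ events $\bar z_i=0$ are independent, each with probability $1/N$. So with probability $(1-1/N)^{N-1}\ge1/e$, exactly one index $I$ has $\bar z_I=0$. Fix such a sample. Every other index has $\bar z_i\ge1/n$.

\medskip\noindent\emph{The first step.}
At $w_1=0$ only $\phi(s+h)$ is active, so the ascent point is $(r,0,0)$. There the first two terms of \eqref{eq:loss} have arguments $r+h$ and $r$, and all other terms have zero gradient. Hence
\[
w_2=-\eta\,(2r,\,r\bar b,\,0)=(-2h,\,-h\bar b,\,0).
\]
At this point $x_i=\varepsilon h(\bar z_i-1/n)$, and $\|x\|\le h/4$ by \eqref{eq:b}. So block $I$ is at $(-a,0)$, where $a=\varepsilon h/n\in(0,h/4]$. Every other block lies in $[0,h/4]\times\{0\}$, where $g$ and its gradient vanish.

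\medskip\noindent\emph{The remaining steps.}
Suppose that $w$ agrees with $w_2$ outside block $I$ and has $|x_I|\le h+r$. Then $\|x\|\le 5h/4+r\le1+r$, so \eqref{eq:b} gives $s+\langle b_z,x\rangle\le-2h+h<0$. Also $s+h<0$, and $z_iy_i=0$ for all $i$ and all $z\in S$. Therefore $\nabla F_S(w)$ equals $\nabla g(x_I,y_I)$ in block $I$ and is zero elsewhere.

All iterates and ascent points in Lemma~\ref{lem:wedge} have $|p|\le h+r$. So from $w_2$ onward only block $I$ moves, and it follows that lemma. In particular, SAM never normalizes a zero gradient. The value $q_t$ of $y_I$ at time $t$ is
\[
q_1=0,\qquad q_t=\theta h\Big\lfloor\frac{t-2}2\Big\rfloor\quad(2\le t\le T).
\]
Since $q_t\le h\sqrt T/2\le1/4$, we have $\|w_t\|^2\le4h^2+2h^2+1/16<1$, and the iterates lie in $W$.

\medskip\noindent\emph{The risk.}
The sequence $q_t$ is nondecreasing, so each of its suffix averages is at least
\[
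\frac1T\sum_{t=1}^Tq_t\ge\frac{\theta h}T\sum_{t=3}^T\frac{t-3}2=\frac{\theta h(T-2)(T-3)}{4T}\ge\frac{\theta hT}{12},
\]
where the last step uses $T\ge6$. A fresh example has $z_I=1$ with probability $\frac12$, so $F(w)\ge y_I^2/4$ for every $w$. Thus $F(\widehat w_\tau)\ge(\theta hT)^2/576=\eta^2r^2T/576$, while $F(w^\star)=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tight}}\label{app:tight}

\begin{proof}
The hypotheses imply $h=\eta r\le1/(2\sqrt T)$ and $h\le r$. Keep \eqref{eq:loss}, but take $\theta=1/\sqrt{\eta T}\le1$ and
\[
g(p,q)=\phi(-p)+\tfrac12\phi\big(p-\tfrac h4\big)+\tfrac14\phi\big(2(p-\theta q-h)\big).
\]
The tilted wall will now be active only at ascent points. The change adds $\frac12\|x\|^2$ to both sides of \eqref{eq:hess}, so the loss is still $4$-smooth. Also, $g$ and its gradient still vanish on $[0,h/4]\times\{0\}$. It remains to redo Lemma~\ref{lem:wedge}.

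Let $0<a\le h/4$ and $0\le\theta q\le r/4$. The step from $(-a,q)$ to $(h-a,q)$ is as before. At $(h-a,q)$ only the middle term is active, so the ascent point is $(h-a+r,q)$. There the first term is inactive, the middle argument exceeds $r$, and the last argument is $2(r-a-\theta q)\ge r$. The gradient is $\frac r2(1,0)+\frac r2(1,-\theta)$, and the next iterate is $(-a,q+\theta h/2)$. After $k\le T/2$ round trips we have $\theta q=k\theta^2h/2\le r/4$, so the pattern lasts for $T$ steps.

The proof of Theorem~\ref{thm:sam} now applies with $q_t=\frac12\theta h\lfloor(t-2)/2\rfloor$ for $t\ge2$. Here $q_t\le r\sqrt{\eta T}/4\le1/8$, so the iterates lie in $W$, and
\[
F(\widehat w_\tau)\ge\frac14\Big(\frac{\theta hT}{24}\Big)^2=\frac{\eta r^2T}{2304}.\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:flat}}\label{app:flat}

Fix $k\ge1$ and $N=2^n$. We use coordinates $w(0)$ and $w(i,j)$ for $i\in[N]$ and $j\in[k]$, with unit vectors $e_0$ and $e_{ij}$. For $z$ uniform on $\{\pm1\}^N$, let
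\[
K_z=\{w:\ w(0)=0,\ z_iw(i,j)\le0\text{ for all }i,j\},\qquad
f(w,z)=\tfrac12\big[\dist(w,K_z)-\rho\big]_+^2 .
\]
Then $f(w,z)=\frac12\dist(w,C_z)^2$, where $C_z$ is the closed $\rho$-neighborhood of $K_z$. Recall that for a nonempty closed convex set $C$ with Euclidean projection $\Pi_C$, the function $\frac12\dist(\cdot,C)^2$ is convex and has the $1$-Lipschitz gradient $w-\Pi_C(w)$. Since $C_z$ contains the ball of radius $\rho$ around $w^\star=0$, the loss is convex, $1$-smooth, $1$-Lipschitz on $W$, and $\rho$-flat.

With probability $1-(1-1/N)^N>\frac12$, some index $I$ has $z_I=1$ for all $z\in S$. Fix such a sample and index, and let $Q$ be the set of non-positive combinations of $e_{I1},\dots,e_{Ik}$.

\begin{lemma}\label{lem:Q}
Every $w\in Q$ satisfies $F(w)\ge\frac14[\|w\|-\rho]_+^2$ and, for all $r\ge0$,
\[
F_S^r(w)=\tfrac12[r-\rho]_+^2=\min_uF_S^r(u).
\]
\end{lemma}

\begin{proof}
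A fresh example has $z_I=-1$ with probability $\frac12$, and then $\dist(w,K_z)=\|w\|$. This gives the first claim. For $z\in S$ we have $w\in K_z$, so $F_S^r(w)\le\frac12[r-\rho]_+^2$. Conversely, for any $u$, one of the two points $u\pm re_0$ is at distance at least $r$ from every $K_z$. Hence $F_S^r(u)\ge\frac12[r-\rho]_+^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:erm}]
Take $k=1$, $w^{(1)}=-e_{I1}$ and $w^{(2)}=\rho e_0$. Lemma~\ref{lem:Q} gives all the claims about $w^{(1)}$, since $\frac14(1-\rho)^2\ge\frac1{16}$. The claims about $w^{(2)}$ follow from $f((\rho+\delta)e_0,z)=\delta^2/2$, which holds for all $z$ and all $\delta\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sagd}]
Here put $h=\eta(r-\rho)$. The hypotheses say that $3\rho<h\sqrt T\le1$. For $T\ge2$, take $k=T-1$, which uses at most $2^nT$ coordinates. We claim that SA-GD can follow
\[
w_t=-h\sum_{j<t}e_{Ij}\in Q\cap W.
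\]
Indeed, for $t<T$ and $z\in S$, the point $w_t+re_{It}$ is at distance $r$ from $K_z$. So $v_t=re_{It}$ is a maximizer, by Lemma~\ref{lem:Q}. The projection of this point onto $C_z$ is $w_t+\rho e_{It}$. The gradient is therefore $(r-\rho)e_{It}$, which gives $w_{t+1}$.

Each coordinate of $w_t$ is non-positive and nonincreasing in $t$. Hence
\[
\|\widehat w_\tau\|^2\ge\|\widehat w_1\|^2=h^2\sum_{j=1}^{T-1}\frac{j^2}{T^2}=\frac{h^2T}6\Big(1-\frac1T\Big)\Big(2-\frac1T\Big)\ge\frac{h^2T}8 .
\]
As $\widehat w_\tau\in Q$, Lemma~\ref{lem:Q} gives $F(\widehat w_\tau)\ge\frac14\big(\frac1{\sqrt8}-\frac13\big)^2h^2T\ge10^{-4}h^2T$.

For $T=1$ the output is $0$. Take instead $f(w,z)=\frac14[\|w-w^\star\|-\rho]_+^2$ with $\|w^\star\|=\frac23$. This loss has the required properties, and $\rho<\frac13$ gives $F(0)\ge\frac1{36}\ge\frac{h^2}{36}$.
\end{proof}

\end{document}
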